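# On the number of terms needed to approximate the matrix exponential derivative: a square-root law for all rate matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based inference for a continuous-time Markov chain (CTMC) on $d$ states requires the derivative of $e^{tQ}$ at a rate matrix $Q$ in many directions $J$. The exact derivative is a sum of $d$ terms of the form $AJB$. Phylogenetic practice keeps one term, and a two-term formula is known to be accurate for large symmetric random $Q$. We determine how many terms are needed when nothing is assumed about the rate matrix or the time, and the factors $A,B$ may depend on both. For every accuracy $\varepsilon\le 1/d$, the worst-case number is $\min\{d,\sqrt{d\log(1/\varepsilon)}\}$ up to absolute constants. In the same range of accuracy and for large $d$, formulas whose factors are fixed functions of $Q$ need at least a constant times $d\log(1/\varepsilon)$ terms. The proof shows that, on any time interval $[t/2,t]$, every $d$-state Markov semigroup lies within $\varepsilon$ of a space of dimension $O(\sqrt{d\log(d/\varepsilon)})$. It also yields a counting version of the Dmitriev–Dynkin theorem on the eigenvalues of rate matrices.

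**Significance.** Short formulas for the matrix exponential derivative have made large phylogeographic models practical, but their guarantees depend on features of a rate matrix that is itself unknown. We show that high dimension permits compression for every rate matrix, including stiff and non-reversible ones, and we find the limit of that compression.

---

A CTMC on $d$ states is specified by a rate matrix $Q=(q_{xy})$, which has non-negative off-diagonal entries and zero row sums. We write $\mathcal R(d)$ for the set of these matrices. Fitting $Q$ by a gradient method involves

$$\nabla_J e^{tQ}=\int_0^t e^{(t-s)Q}Je^{sQ}\,ds. \tag{1}$$

Magee et al. [2] replace (1) by $te^{tQ}J$ inside Hamiltonian Monte Carlo, so that each branch of a phylogeny contributes a single outer product to the gradient. Didier et al. [1] study why this works. They add a second term, $-t(I-Q^+Q)JQQ^+$, where $Q^+$ is a generalized inverse. For symmetric $Q$ with independent, identically distributed sub-exponential rates, they prove that the error at a fixed time is $O(\|J\|/d)$ in operator norm. They call this a blessing of dimensionality, and their simulations suggest that it holds more widely.

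Both approximations are *$r$-term formulas*

$$J\longmapsto\sum_{j=1}^r A_jJB_j, \tag{2}$$

where $A_j$ and $B_j$ may depend on $Q$ and $t$ but not on $J$. A sampler for an unstructured model can visit any rate matrix with positive rates. This raises the question: how many terms does it take to be accurate on all of $\mathcal R(d)$, at all times?

The Cayley–Hamilton theorem gives an exact formula with $d$ terms; see [4] for exact representations. We know of no earlier bound of smaller order that holds on all of $\mathcal R(d)$. Krylov estimates for low-rank approximations of (1) depend on the spectrum or numerical range of $tQ$ [5]. Contour quadrature removes the dependence on $t\|Q\|$ for sectorial matrices [6]. However, the eigenvalues of a rate matrix can come within an angle $\pi/d$ of the imaginary axis, as Dmitriev and Dynkin showed [7], and a fixed quadrature rule then needs at least of order $d$ nodes. Monti et al. [3] compute exact gradients for diagonalizable $Q$ by working in its eigenbasis, which does not shorten (2).

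We prove that the answer is $\sqrt d$, up to a factor that depends on the accuracy. Theorem 1 compresses the semigroup, and Theorem 2 deduces a formula for the derivative with $O(\sqrt{d\log(d/\varepsilon)})$ terms. Theorem 3 gives lower bounds, and Corollary 4 states that the two sides match for $\varepsilon\le1/d$. The reason is that a rate matrix has few weakly damped oscillations, which Theorem 5 makes precise. Section 2 applies the result to phylogenetic likelihoods.

## 1. Rigorous Results

The proofs of the theorems appear in the appendices. We write $\|Z\|_\infty=\max_x\sum_y|Z_{xy}|$, so that stochastic matrices have norm one. Throughout, $d\ge2$, and $c,C$ denote positive absolute constants whose values may change. The matrix

$$R=(I-tQ)^{-1}=\int_0^\infty e^{-s}e^{stQ}\,ds$$

is stochastic and has a positive diagonal.

### Upper bounds for arbitrary rate matrices

**Theorem 1.** *Let $Q\in\mathcal R(d)$, $t>0$ and $0<\varepsilon\le1$. There are $r\le C\sqrt{d\log(d/\varepsilon)}$ times $s_1,\dots,s_r\in[t/2,t]$ and continuous functions $c_j:[t/2,t]\to[-1,1]$ such that*

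$$\Big\|(I-tQ)^2\Big(e^{sQ}-\sum_{j=1}^rc_j(s)e^{s_jQ}\Big)\Big\|_\infty\le\varepsilon\qquad\text{for all }s\in[t/2,t]. \tag{3}$$

Multiplication by $R^2$ shows that (3) also holds without the factor $(I-tQ)^2$. Thus $r$ snapshots determine the law of the chain throughout the interval to within $\varepsilon$, with the same weights for every initial distribution.

**Theorem 2.** *Let $Q\in\mathcal R(d)$, $t>0$ and $0<\varepsilon\le1$. There are $r\le C\sqrt{d\log(d/\varepsilon)}$ pairs $A_j,B_j$ of real polynomials in $Q$ such that, for every $d\times d$ matrix $J$,*

$$\Big\|\nabla_Je^{tQ}-\sum_{j=1}^rA_jJB_j\Big\|_\infty\le\varepsilon\,t\,\|RJR\|_\infty. \tag{4}$$

We call the left side of (4) the *error* of the formula in the direction $J$. The right side accommodates two natural normalizations of $J$.

**Definition 1.** A real matrix $J$ with zero row sums is a *unit direction* for $(Q,t)$ if at least one of the following holds:

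- (a) $t\|J\|_\infty\le1$;
- (b) $|J_{xy}|\le q_{xy}$ for all $x\ne y$.

We let $r_*(d,\varepsilon)$ be the least $r\ge1$ such that every $Q\in\mathcal R(d)$ and $t>0$ admit an $r$-term formula with error at most $\varepsilon$ in all unit directions.

**Remark 1.** Condition (b) covers derivatives with respect to log-rates, the parameters used in [1, 2]. For these, $t\|J\|_\infty$ can be arbitrarily large. Nevertheless, every unit direction satisfies

$$t\|RJR\|_\infty\le2d. \tag{5}$$

Under (a) this holds because $R$ is stochastic. Under (b), note that $tRJR=\nabla_JR$. By the matrix forest theorem [11], each entry of $R$ is a ratio of two polynomials in the off-diagonal rates, both with non-negative coefficients and degree less than $d$. Any such polynomial $f$ has $|\nabla_Jf|\le df$. Hence $|\nabla_JR_{xy}|\le2dR_{xy}$, which gives (5).

### Lower bounds and the square-root law

**Theorem 3.** *Let $d\ge8$.*

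*(i) For each $1\le r\le d/8$ there is $Q\in\mathcal R(d)$, with all off-diagonal rates positive, such that at $t=1$ every $r$-term formula has error at least*

$$\tfrac1{44}\,d^{-3/4}e^{-203r^2/d}$$

*in some unit direction satisfying both (a) and (b).*

*(ii) For the same $Q$ and any $r$-dimensional space of matrices, some $e^{sQ}$ with $s\in[1,2]$ has $\|\cdot\|_\infty$-distance at least $\frac1{11}e^{-403r^2/d}$ from that space.*

*(iii) Fix any $r\ge1$ and any functions $a_j,b_j:\mathbb C\to\mathbb C$. There is a diagonalizable $Q\in\mathcal R(d)$ such that at $t=1$ the formula $\sum_{j\le r}a_j(Q)Jb_j(Q)$ has error at least*

$$\tfrac1{33}\,d^{-1/2}e^{-152r/d}$$

*in some unit direction satisfying both (a) and (b).*

**Corollary 4.** *For all $d\ge2$ and $0<\varepsilon\le1/d$,*

$$c\min\Big\{d,\sqrt{d\log(1/\varepsilon)}\Big\}\le r_*(d,\varepsilon)\le C\min\Big\{d,\sqrt{d\log(1/\varepsilon)}\Big\}.$$

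*Proof.* Expanding $e^{sQ}$ in $I,Q,\dots,Q^{d-1}$ inside (1) gives $r_*\le d$. The other upper bound follows from (5) and Theorem 2 at accuracy $\varepsilon/(2d)$, since $\log(2d^2/\varepsilon)\le4\log(1/\varepsilon)$.

For the lower bound we may assume $r_*\le d/8$. Theorem 3(i) and $d\le1/\varepsilon$ give $e^{203r_*^2/d}\ge\varepsilon^{-1/4}/44$. If $\varepsilon\le44^{-8}$, the right side is at least $\varepsilon^{-1/8}$, and the claim follows. Otherwise $d<44^8$, and $r_*\ge1$ suffices. ∎

**Remark 2.** Theorem 3(iii) applies to truncations of the commutator series for (1), to fixed quadrature rules in time or along a contour, and to the corrected formula of [1]. For large $d$ and $\varepsilon\le1/d$, any formula of this kind that is accurate on all of $\mathcal R(d)$ has at least $cd\log(1/\varepsilon)$ terms. The square root in Theorem 2 therefore requires functions chosen for the particular $Q$.

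### Counting oscillatory modes

The Dmitriev–Dynkin theorem limits how weakly a single mode can be damped: every eigenvalue of a rate matrix satisfies $|\Im\lambda|\le\cot(\pi/d)|\Re\lambda|$. The next result limits how many modes can be weakly damped at once.

**Theorem 5.** *Let $Q\in\mathcal R(d)$ and $M\ge2$. At most $12d/M$ eigenvalues of $Q$, counted with algebraic multiplicity, satisfy $\Im\lambda>M|\Re\lambda|$.*

The directed cycle shows that the order $d/M$ is correct, because its $k$th eigenvalue has $\Im\lambda/|\Re\lambda|=\cot(\pi k/d)$.

**Remark 3.** Theorem 5 suggests the exponent. At accuracy $e^{-K}$, one expects only eigenvalues of $tQ$ with real part above $-K$ to matter. Those with frequency below $F$ can be handled together by $O(F)$ terms, and only $O(Kd/F)$ have higher frequency. The two costs balance at $F=\sqrt{dK}$. This is not a proof, because $Q$ may be far from normal. Appendix A counts small singular values of $tQ-I-\mathrm i\omega I$ in a suitable inner product instead.

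## 2. Application: Phylogenetic Gradients

Consider a rooted bifurcating tree with $N$ tips, positive branch lengths $t_v$ and a fixed root distribution. Let $\theta_{xy}=\log q_{xy}$ for $x\ne y$, and let $p(Y\mid\theta)$ be the probability of the tip states $Y$.

For the branch above node $v$, let $\beta_v(y)$ be the probability of the tip states below $v$, given state $y$ at $v$. Let $\alpha_v(x)$ be the joint probability of the other tip states and of state $x$ at the parent of $v$. As in [2, 16],

$$\frac{\partial p(Y\mid\theta)}{\partial\theta_{xy}}=\sum_v\alpha_v^{\mathsf T}\big(\nabla_Je^{t_vQ}\big)\beta_v,\qquad J=q_{xy}e_x(e_y-e_x)^{\mathsf T}. \tag{6}$$

A term $AJB$ contributes $q_{xy}a_x(b_y-b_x)$, where $a=A^{\mathsf T}\alpha_v$ and $b=B\beta_v$. One outer product therefore supplies its contribution to all $d(d-1)$ partial derivatives.

**Corollary 6.** *For every such tree, every $\theta$ and every $0<\delta\le1$, there are formulas with at most $C\sqrt{d\log(Nd/\delta)}$ terms per branch, chosen independently of $Y$, whose approximate log-likelihood gradient $\widehat g$ satisfies*

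$$\mathbb E_{Y\sim p(\cdot\mid\theta)}\big\|\widehat g(Y)-\nabla_\theta\log p(Y\mid\theta)\big\|_1\le\delta.$$

*Proof.* The directions in (6) satisfy (b). By Theorem 2 and (5), we can make each branch's error matrix $E$ satisfy $\|E\|_\infty\le\delta/(2Nd^2)$ in each of them. The vectors $\alpha_v$ and $\beta_v$ depend on disjoint sets of tips. Summing $\beta_v(y)$ over its tip states gives one, and summing $\alpha_v$ over its tip states gives a probability vector. Hence

$$\mathbb E\,\frac{|\alpha_v^{\mathsf T}E\beta_v|}{p(Y\mid\theta)}=\sum_Y|\alpha_v^{\mathsf T}E\beta_v|\le\|E\|_\infty.$$

Now sum over the $2N-2$ branches and $d(d-1)$ parameters. ∎

## Discussion

A form of the blessing of dimensionality in [1] survives the removal of symmetry and randomness. At any accuracy polynomial in $1/d$, the fraction of the $d$ terms that must be kept is $O(\sqrt{\log d/d})$. In the other direction, no bounded number of terms attains accuracy $1/d$ on all rate matrices, so the success of one or two terms at that accuracy must come from further structure in $Q$.

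Our results count terms, not floating-point operations. The constants are large, and we make no claim that the construction runs faster than the exact method of [3]. Two questions remain open: how cheaply the factors can be found for sparse $Q$, and how $r_*(d,\varepsilon)$ grows when $\varepsilon$ is fixed. In the latter regime we have only the upper bound $O(\sqrt{d\log d})$.

## Appendix A. Proof of Theorem 1

Replacing $Q$ by $tQ$, we take $t=1$. Define the positive probability vector $\mu_y=d^{-1}\sum_xR_{xy}$, and equip $\mathbb C^d$ with the inner product $\langle u,v\rangle=\sum_x\mu_xu_x\bar v_x$. In this appendix, unmarked norms, adjoints and singular values refer to this inner product.

Since $|(Rg)_x|^2\le\sum_yR_{xy}|g_y|^2\le d\|g\|^2$ and $\|f\|\le\max_x|f_x|$, every matrix $Z$ satisfies

$$\|RZ\|_\infty\le\sqrt d\,\|Z\|. \tag{7}$$

Write

$$T=Q-I=-S+\mathrm iH,$$

with $S$ and $H$ self-adjoint.

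Fix $K\ge1$. For $j\in\mathbb Z$, let $n_j$ be the number of singular values of $T-\mathrm ijK$ that are at most $8K$, and define the rectangle

$$D_j=\{z:\ -K\le\Re z\le K/4,\ \ |\Im z-jK|\le K/2\}.$$

Unless another domain is named, a *Blaschke product* is a finite product of factors

$$b_\lambda(z)=\frac{z-\lambda}{z-K+\bar\lambda},\qquad\Re\lambda<K/2.$$

Each factor has modulus at most one on the half-plane $\Re z\le K/2$. Moreover,

$$|b_{\mathrm ijK}(z)|\le2^{-1/2}\qquad(z\in D_j). \tag{8}$$

Indeed, with $z=\mathrm ijK+K(x+\mathrm iy)$, inequality (8) reads $x^2+2x+y^2\le1$, which holds for $-1\le x\le1/4$ and $|y|\le1/2$.

The proof uses three lemmas, stated and proved after it. Its plan is to find a Blaschke product of low degree that nearly annihilates $e^{T/2}$. Bounding ranks through small rational functions is a classical device; see [13].

*Proof of Theorem 1.* Suppose first that $d\ge8$ and $1\le K\le d$.

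**Step 1: the Blaschke product.** Put $m=\max\{32,\lceil\sqrt{d/K}\rceil\}$. With $\Theta_j$ from Lemma 3, define

$$\Theta=\prod_{|j|<m}b_{\mathrm ijK}^{\lceil2K\rceil}\ \prod_{|j|\ge m}\Theta_j.$$

By Lemmas 2 and 3, only finitely many factors are non-constant, and

$$\deg\Theta\le6mK+Cd/m\le C\sqrt{dK}. \tag{9}$$

**Step 2: a contour.** Let $h=(m-\frac12)K$, so that $h\le4dK$. Let $\Gamma$ be the upward contour, symmetric about the real axis, whose upper half joins

$$K/4,\qquad K/4+\mathrm ih,\qquad-K+\mathrm ih,\qquad-K+4\mathrm idK$$

by segments and then follows the ray $\{-x+4\mathrm idx:x\ge K\}$. We claim that

$$\big\|\Theta(z)e^{z/2}(z-T)^{-1}\big\|\le4\exp\big(\tfrac12\min\{-K,\Re z\}\big)\qquad(z\in\Gamma). \tag{10}$$

By Lemma 1, the numerical range of $T$ lies in the sector $\Sigma=\{|\Im z|\le-2d\,\Re z\}$. Hence $\|(z-T)^{-1}\|\le1/\operatorname{dist}(z,\Sigma)$. We check the four pieces in turn; the lower half is treated identically.

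- The first segment lies in rectangles $D_j$ with $|j|<m$. By (8), the first product in $\Theta$ times $e^{z/2}$ has modulus at most $2^{-K}e^{K/8}\le e^{-K/2}$. The resolvent has norm at most $4/K$.
- The second segment lies in $D_{m-1}\cap D_m$. The same scalar bound applies, and Lemma 3 gives $\|\Theta_m(z)(z-T)^{-1}\|\le1/K$.
- The third segment lies in rectangles $D_j$ with $j\ge m$. Lemma 3 applies again, and $|e^{z/2}|=e^{-K/2}$.
- On the ray, $\operatorname{dist}(z,\Sigma)\ge|\Re z|/2\ge1/2$.

This proves (10).

Every eigenvalue of $T$ lies in $\Sigma$. It is therefore either strictly to the left of $\Gamma$ or in some $D_j$ with $|j|\ge m$. In the second case, $\Theta(z)(z-T)^{-1}$ has no pole there. So for any $f$ analytic on $\Re z<K/2$ and of polynomial growth on $\Re z\le K/4$, the residue theorem gives

$$f(T)\Theta(T)e^{T/2}=\frac1{2\pi\mathrm i}\int_\Gamma f(z)\Theta(z)e^{z/2}(z-T)^{-1}dz. \tag{11}$$

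Here the contour is closed by vertical segments far to the left, whose contribution tends to zero.

**Step 3: division by $\Theta$.** Let $\mathcal H$ be the Hardy space $H^2$ of the half-plane $\Re z<K/2$, with $\|g\|_{\mathcal H}^2=\int|g(K/2+\mathrm iy)|^2dy$. We use three standard facts [15]:

- multiplication by $\Theta$ is an isometry of $\mathcal H$;
- the orthogonal complement $\mathcal K$ of $\Theta\mathcal H$ has dimension $\deg\Theta$;
- $|g(z)|^2\le\|g\|_{\mathcal H}^2/\big(4\pi(K/2-\Re z)\big)$ for $g\in\mathcal H$.

For $s\in[1/2,1]$, the function $e^{(s-1/2)z}/(K-z)$ belongs to $\mathcal H$, depends continuously on $s$, and has squared norm at most $2\pi e^{K/2}/K$. Decompose it as $\phi_s+\Theta g_s$ with $\phi_s\in\mathcal K$. Then $|g_s(z)|\le2e^{K/4}$ for $\Re z\le K/4$, and

$$T^3e^{sT}=T^3(K-T)e^{T/2}\phi_s(T)+T^3(K-T)g_s(T)\Theta(T)e^{T/2}.$$

Call the first summand $\Phi_s$. It ranges continuously over a complex space of dimension at most $\deg\Theta$. By (10) and (11), the second summand has norm at most

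$$Ce^{K/4}\int_\Gamma|z|^3|K-z|\,e^{\min\{-K,\Re z\}/2}\,|dz|\le C(dK)^5e^{-K/4}\le Cd^{10}e^{-K/4}.$$

Set $W_s=(I-Q)^2e^{sQ}=-e^sRT^3e^{sT}$ and $\widetilde W_s=-e^sR\Phi_s$. By (7),

$$\|W_s-\widetilde W_s\|_\infty\le Cd^{11}e^{-K/4}. \tag{12}$$

**Step 4: choosing snapshots.** Let $r\le\deg\Theta$ be the dimension of the span of the $\widetilde W_s$. Choose $s_1,\dots,s_r$ to maximize the modulus of the determinant of $\widetilde W_{s_1},\dots,\widetilde W_{s_r}$ in a fixed basis of that span. Cramer's rule gives $\widetilde W_s=\sum_jc_j(s)\widetilde W_{s_j}$, with $c_j$ continuous and $|c_j|\le1$. Since $r\le Cd$, (12) yields

$$\Big\|W_s-\sum_jc_j(s)W_{s_j}\Big\|_\infty\le C_0d^{12}e^{-K/4}$$

for an absolute constant $C_0\ge1$. The $W_s$ are real, so we may replace each $c_j$ by its real part.

Now take $K=4\log(C_0d^{12}/\varepsilon)\le C\log(d/\varepsilon)$. If $d\ge8$ and $K\le d$, the theorem follows from (9). Otherwise $d\le C\sqrt{d\log(d/\varepsilon)}$. In that case apply Step 4 with $\widetilde W_s=W_s$, whose span has dimension at most $d$ by the Cayley–Hamilton theorem. ∎

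The first lemma is where the signs of the entries of $Q$ constrain the spectrum. For Eulerian Laplacians, Cohen et al. [8] bound the sum of the squares of the numbers $\sigma_k$ below by $O(d^2)$, which gives $\sigma_k=O(d/\sqrt k)$. We need $\sigma_k=O(d/k)$. The comparison of determinants is in the spirit of O'Cinneide's perturbation bound [9].

**Lemma 1.** *The operator $S$ is positive definite, and $|\langle Hu,u\rangle|\le2d\langle Su,u\rangle$ for all $u$. For every $M>0$, the operator $H-MS$ has at most $2d/M$ positive eigenvalues.*

*Proof.* The matrix $L=\operatorname{diag}(\mu)(I-Q)$ has row sums $\mu_x$ and column sums $1/d$. Let $L_0$ and $L_1$ be its symmetric and antisymmetric parts in the ordinary sense. Then

$$\langle Su,u\rangle=\bar u^{\mathsf T}L_0u,\qquad\langle Hu,u\rangle=\bar u^{\mathsf T}(\mathrm iL_1)u.$$

The matrix $L_0$ has a positive diagonal and is strictly diagonally dominant, so it is positive definite.

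Add a vertex $0$, and put $w_{xy}=\mu_xq_{xy}$ for $x\ne y$, $w_{x0}=\mu_x$ and $w_{0x}=1/d$. For $\eta\ge0$ define

$$w^\eta_{xy}=\tfrac{1+\eta}2w_{xy}+\tfrac{1-\eta}2w_{yx},$$

so that $|w^\eta_{xy}|\le(1+\eta)w^0_{xy}$. The matrix $L_0+\eta L_1$ has off-diagonal entries $-w^\eta_{xy}$ and row sums $w^\eta_{x0}$. By the directed matrix tree theorem [10], its determinant is the sum, over spanning trees directed toward $0$, of the product of the $d$ edge weights $w^\eta$. Hence

$$\det(L_0+\eta L_1)\le(1+\eta)^d\det L_0.$$

The non-zero eigenvalues of the Hermitian matrix $L_0^{-1/2}(\mathrm iL_1)L_0^{-1/2}$ come in pairs $\pm\sigma_k$, with $\sigma_1\ge\sigma_2\ge\dots>0$. The last display says that

$$\prod_k(1+\eta^2\sigma_k^2)\le e^{\eta d}.$$

Taking $\eta=1/\sigma_k$ gives $2^k\le e^{d/\sigma_k}$, so $\sigma_k\le2d/k$. The case $k=1$ bounds $|\langle Hu,u\rangle|$. The last assertion follows from Sylvester's law of inertia. ∎

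**Lemma 2.** *For every integer $m\ge32$, $\ \sum_{|j|\ge m}n_j\le Cd/m$.*

*Proof.* Since $T$ is real, $n_{-j}=n_j$. By summing over dyadic ranges, it suffices to prove that $n:=\sum_{m\le j<2m}n_j\le Cd/m$.

Let $V_j$ be spanned by the right singular vectors counted by $n_j$. Let $\mathcal V$ be the external orthogonal sum of the $V_j$ for $m\le j<2m$, so that $\dim\mathcal V=n$. Define $U:\mathcal V\to\mathbb C^d$ by $U(u_j)_j=\sum_ju_j$.

For $u_j\in V_j$, the residual $v_j=(T-\mathrm ijK)u_j$ satisfies $\|v_j\|\le8K\|u_j\|$. The real and imaginary parts of $\langle v_j,u_j\rangle$ give

$$\|S^{1/2}u_j\|^2\le8K\|u_j\|^2,\qquad\langle Hu_j,u_j\rangle\ge(m-8)K\|u_j\|^2. \tag{13}$$

The identity $T+T^*=-2S$ gives

$$\mathrm iK(j-l)\langle u_j,u_l\rangle=-2\langle S^{1/2}u_j,S^{1/2}u_l\rangle-\langle v_j,u_l\rangle-\langle u_j,v_l\rangle.$$

Hilbert's inequality [14], applied in each coordinate of an orthonormal basis, states that

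$$\Big|\sum_{j\ne l}\frac{\langle x_j,y_l\rangle}{j-l}\Big|\le\pi\Big(\sum_j\|x_j\|^2\Big)^{1/2}\Big(\sum_l\|y_l\|^2\Big)^{1/2}.$$

We apply it to each of the three terms above and obtain $\|\sum_ju_j\|^2\le(1+32\pi)\sum_j\|u_j\|^2$. Thus $\|U\|\le11$. From $T\sum_ju_j=\sum_j\mathrm ijKu_j+\sum_jv_j$ we also get $\|TU\|\le22mK+8K\sqrt m\le30mK$. Consequently $\|U^*HU\|\le330mK$.

Now consider

$$G=U^*\Big(H-\frac m{32}S\Big)U.$$

By (13), $\operatorname{tr}G\ge n(m-8-m/4)K\ge nmK/2$. Any subspace on which $G$ is positive definite is mapped injectively by $U$ to one on which $H-\frac m{32}S$ is positive definite. By Lemma 1, $G$ therefore has at most $64d/m$ positive eigenvalues. Each is at most $330mK$, because $G\le U^*HU$. Comparing with the trace gives $n\le Cd/m$. ∎

The last lemma turns a count of small singular values into a resolvent bound. It follows the perturbation determinant method used for scattering resonances; see [12].

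**Lemma 3.** *For each $j$ there is a Blaschke product $\Theta_j$ of degree at most $Cn_j$ such that $\Theta_j(z)(z-T)^{-1}$ has no pole in $D_j$ and has norm at most $1/K$ there. If $n_j=0$, then $\Theta_j=1$.*

*Proof.* Write $n=n_j$, $X=(T-\mathrm ijK)/K$ and $w=(z-\mathrm ijK)/K$. The rectangle $D_j$ corresponds to a subset of $|w-1|\le2.1$.

In a singular value decomposition of $X$, raise every singular value below $8$ to $8$. The result is $X+F$, where $\operatorname{rank}F\le n$ and $\|F\|\le8$. For $|w-1|\le6$ we have $\|(w-X-F)^{-1}\|\le1$ and

$$w-X=(w-X-F)\,G(w),\qquad G(w):=I+(w-X-F)^{-1}F.$$

The function $\Delta=\det G$ is analytic near this closed disc. Its zeros there are the eigenvalues of $X$, with their multiplicities.

The matrix $G(w)$ has norm at most $9$ and acts as the identity on $\ker F$, so at most $n$ of its singular values exceed one. Taking the product of all its singular values, and then of all but the smallest, gives

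$$|\Delta(w)|\le9^n,\qquad\|\Delta(w)(w-X)^{-1}\|\le9^n. \tag{14}$$

The numerical range of $X$ lies in the left half-plane, so $\|(1-X)^{-1}\|\le1$. Since $G(1)^{-1}=I-(1-X)^{-1}F$, the same argument gives $|\Delta(1)|\ge9^{-n}$.

Let $w_1,\dots,w_p$ be the zeros of $\Delta$ in $|w-1|<3$. Jensen's formula on the disc of radius $6$ gives $2^p\le81^n$, so $p\le7n$. Let

$$\beta(w)=\prod_{l=1}^p\frac{3(w-w_l)}{9-\overline{(w_l-1)}(w-1)}$$

be the Blaschke product of the disc $|w-1|<3$ with these zeros. On that disc, $\Delta/\beta$ has no zeros and has modulus at most $9^n$. At the center its modulus is at least $9^{-n}$. Harnack's inequality for the non-negative harmonic function $n\log9-\log|\Delta/\beta|$ gives

$$|\Delta/\beta|\ge9^{-11n}\qquad(|w-1|\le2.1).$$

Also $|\beta(w)|\ge\prod_l(|w-w_l|/6)$. Combining these bounds with (14),

$$\|(w-X)^{-1}\|\prod_{l=1}^p|w-w_l|\le6^{7n}9^{12n}\qquad(|w-1|\le2.1).$$

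Each $\lambda_l=\mathrm ijK+Kw_l$ is an eigenvalue of $T$, so $\Re\lambda_l<0$. Hence $|b_{\lambda_l}(z)|\le\frac43|w-w_l|$ on $D_j$. Define

$$\Theta_j=b_{\mathrm ijK}^{C_1n}\prod_{l=1}^pb_{\lambda_l},$$

where $C_1$ is an integer with $2^{C_1/2}\ge8^79^{12}$. By (8), $\|\Theta_j(z)(z-T)^{-1}\|\le1/K$ on $D_j$ away from the eigenvalues. The singularities in $D_j$ are therefore removable. ∎

## Appendix B. Proof of Theorem 2

Replacing $(Q,J)$ by $(tQ,tJ)$, we take $t=1$. Write $P_s=e^{sQ}$ and $W_s=(I-Q)^2P_s$. Since $-QR=I-R$,

$$\frac d{ds}\big(P_{1-s}RJP_s\big)=P_{1-s}JP_s-P_{1-s}(RJR)W_s.$$

Integration gives

$$\int_{1/2}^1P_{1-s}JP_s\,ds=RJP_1-P_{1/2}RJP_{1/2}+\int_{1/2}^1P_{1-s}(RJR)W_s\,ds.$$

In the last integral, replace $W_s$ by the sum $\sum_{j\le r}c_j(s)W_{s_j}$ from Theorem 1. This produces the $r$ terms

$$\Big(\int_{1/2}^1c_j(s)P_{1-s}R\,ds\Big)\,J\,\big(RW_{s_j}\big).$$

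Because $P_{1-s}$ is stochastic, the replacement changes the integral by at most $\frac12\varepsilon\|RJR\|_\infty$.

The remaining half of (1) equals $\int_{1/2}^1P_sJP_{1-s}\,ds$. The same calculation applies with the order of all factors reversed. Altogether we obtain $2r+4$ terms satisfying (4). Every factor is a real polynomial in $Q$ by the Cayley–Hamilton theorem. ∎

## Appendix C. Proof of Theorem 3

Put $n=2r$. For an integer $m\ge4$, chosen below, set $\kappa=8\pi n/m$. For $1\le k\le n$, a *block of type $k$* is a copy of $\mathbb Z/m\mathbb Z$ with two kinds of moves:

- a step $x\to x+1$, at rate $2\pi k/\sin(2\pi/m)$;
- a jump to a uniformly chosen state of the block, at rate $\kappa-2\pi k\tan(\pi/m)$.

The second rate is non-negative because $\tan(\pi/m)\le4/m$. Given disjoint blocks among the $d$ states, form $Q$ by also adding rate $1/d$ from each state to every other state.

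The matrix $Q$ is normal. Let $f(x)=m^{-1/2}e^{2\pi\mathrm ix/m}$ on a block of type $k$, and $f=0$ elsewhere. With $f^*$ the ordinary conjugate transpose,

$$Qf=\lambda_kf,\qquad f^*Q=\lambda_kf^*,\qquad\lambda_k=-\kappa-1+2\pi\mathrm ik.$$

If $f$ and $g$ are such vectors for blocks of types $k$ and $l$, then (1) gives

$$f^*\big(\nabla_{fg^*}e^Q\big)g=\int_0^1e^{(1-s)\lambda_k+s\lambda_l}ds=e^{-\kappa-1}\delta_{kl}. \tag{15}$$

Every matrix $Z$ satisfies $|f^*Zg|\le\|Z\|_\infty$. The real and imaginary parts of $(m/d)fg^*$ have zero row sums and entries of modulus at most $1/d$, so they satisfy (a) and (b). If a formula has error at most $\varepsilon$ in these two directions, its error in the direction $fg^*$ is at most $2d\varepsilon/m$.

**(i)** Take $m=\lfloor d/n\rfloor\ge4$ and one block of each type, with vectors $f_1,\dots,f_n$. Then $d/m\le4r$ and $\kappa\le64\pi r^2/d$. Given an $r$-term formula, let $\varepsilon$ be its largest error in the directions just described. The $n\times n$ matrix with entries

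$$f_k^*\Big(\sum_jA_jf_kf_l^*B_j\Big)f_l=\sum_{j=1}^r(f_k^*A_jf_k)(f_l^*B_jf_l)$$

has rank at most $r$. By (15), it differs from $e^{-\kappa-1}I_n$ by at most $8r\varepsilon$ in each entry.

The Frobenius distance from $I_n$ to the matrices of rank at most $r$ is $\sqrt r$. Hence $e^{-\kappa-1}\sqrt r\le16r^2\varepsilon$. The claim follows from $r^{3/2}\le d^{3/4}e^{r^2/d}$, $16e<44$ and $64\pi+1<203$.

**(ii)** Let $s_l=1+l/n$ for $1\le l\le n$, and let $\varepsilon$ be the largest distance from an $e^{s_lQ}$ to the given space. The matrix with entries $f_k^*e^{s_lQ}f_k=e^{s_l\lambda_k}$ is then entrywise within $\varepsilon$ of a matrix of rank at most $r$.

It is also a discrete Fourier matrix times a diagonal matrix, and all its singular values are at least $\sqrt n\,e^{-2\kappa-2}$. Hence $\sqrt{rn}\,e^{-2\kappa-2}\le n\varepsilon$. The claim follows from $\sqrt2e^2<11$ and $128\pi<403$.

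**(iii)** Take $m=\lfloor d/2\rfloor$, so that $d/m\le3$ and $\kappa\le48\pi r/d$. For each pair $(k,l)$, form a rate matrix with two blocks, of types $k$ and $l$. Let $\varepsilon$ be the largest error of the formula over these matrices and the associated directions.

By (15), the matrix with entries $\sum_ja_j(\lambda_k)b_j(\lambda_l)$ is entrywise within $6\varepsilon$ of $e^{-\kappa-1}I_n$. Its rank is at most $r$, so $e^{-\kappa-1}\sqrt r\le12r\varepsilon$. The claim follows from $\sqrt r\le\sqrt d\,e^{r/d}$, $12e<33$ and $48\pi+1<152$. ∎

## Appendix D. Proof of Theorem 5

Suppose that $n\ge1$ eigenvalues of $Q$ satisfy $\Im\lambda>M|\Re\lambda|$. Choose $t$ so large that the corresponding eigenvalues $t\lambda-1$ of $T=tQ-I$ satisfy the same strict inequality. We use the inner product and the operators $S,H$ of Appendix A for the rate matrix $tQ$.

Let $V$ be the $n$-dimensional invariant subspace belonging to these eigenvalues. Let $S_V$ and $H_V$ be the compressions of $S$ and $H$ to $V$, and let $h_1,\dots,h_n$ be the eigenvalues of $S_V^{-1/2}H_VS_V^{-1/2}$. By Lemma 1, at most $4d/M$ of the $h_j$ exceed $M/2$.

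For $0\le\eta\le1$, the eigenvalues of $S_V-\mathrm i\eta H_V$ lie in the open right half-plane, and their product is $\det S_V\prod_j(1-\mathrm i\eta h_j)$. By continuity from $\eta=0$, their principal arguments sum to $-\sum_j\arctan(\eta h_j)$.

At $\eta=1$ this operator is the restriction of $-T$ to $V$, and each argument is less than $-\arctan M$. Therefore

$$\frac nM\ge n\arctan\frac1M\ge\sum_{j=1}^n\Big(\frac\pi2-\arctan h_j\Big)\ge\Big(n-\frac{4d}M\Big)\frac\pi{2M}.$$

The last step uses $\arctan(2/M)\ge\pi/(2M)$ for $M\ge2$. Rearranging gives

$$n\le\frac{2\pi}{\pi/2-1}\cdot\frac dM\le\frac{12d}M.\qquad∎$$
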